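\documentclass[11pt]{article}

\usepackage{sectsty}
\usepackage{titlesec}
\allsectionsfont{\centering \normalfont\scshape \large}
\titlelabel{\thetitle.\quad}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\textbf{A short proof of the moment formula for the squared unimodular random matrix and a computer-free disproof of the Borel triangle conjecture}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_N$ be an $N\times N$ matrix of independent uniform phases. Using traffic probability, Garza Vargas expressed $\mathbb{E}[\mathrm{Tr}(U_NU_N^*)^k]$ as a polynomial in $N$ whose coefficients are determined by counts of set partitions. By computing these counts on a machine, he refuted a formula conjectured by Lakshminarayan, Pucha{\l}a and \.Zyczkowski. We prove his theorem for all $k$ and $N$, with two misprinted indices corrected, by reading off the constant term of one Laurent polynomial. We also replace the machine computation by one closed walk of length twelve, and show that the conjectured formula fails exactly when $k\geq 6$ and $N\geq 3$.
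\end{abstract}

\section{Introduction}

Let $U_N$ be an $N\times N$ matrix with independent entries, each uniform on the unit circle. The squared unimodular random matrix is $\rho_N:=N^{-2}U_NU_N^*$. Writing $\mathrm{tr}=\frac1N\mathrm{Tr}$, we encode the moments of its mean empirical spectral distribution by
$$Q_k(N):=N^{2k+1}\,\mathbb{E}[\mathrm{tr}(\rho_N^k)]=\mathbb{E}[\mathrm{Tr}(U_NU_N^*)^k].$$
Lakshminarayan, Pucha{\l}a and \.Zyczkowski \cite{LPZ} met these numbers in their study of diagonal quantum gates. They evaluated them for $k\leq4$, recognized the Borel triangle $f_{n,m}:=\frac{1}{n+1}\binom{2n+2}{n-m}\binom{n+m}{m}$ in the answers, and proposed the following.

\begin{conjecture}[\cite{LPZ}]\label{conj}
For all positive integers $k$ and $N$, the number $Q_k(N)$ equals
$$B_k(N):=\sum_{m=0}^{k-1}(-1)^m f_{k-1,m}\,N^{k+1-m}.$$
\end{conjecture}

The main theorem of Garza Vargas \cite[Theorem 3.1]{GV} gives the true coefficients of $Q_k$. His proof, the only one we know of, introduces graph operations, the traffic state and the injective traffic state. It relates the two states, evaluates the injective one on every two-colored directed graph by determining which edges carry dependent variables, and then specializes to quotients of a cycle. To refute Conjecture \ref{conj}, he rewrites $B_k$ with Stirling numbers and compares it with a computer enumeration of partitions of twelve points.

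Here the formula (Theorem \ref{main}) is proved in a few lines from the identity \eqref{trace} below, with no auxiliary lemma and no cited result. The proof is the classical moment method of Wigner \cite{Wigner}, which was applied in \cite{LPZ} for $k\leq 4$. It groups indices by their coincidences, as \cite{GV} also does. The saving is that the condition on partitions appearing in the theorem says precisely that a monomial has all its exponents equal to zero, so neither the traffic formalism nor the analysis of general colored graphs is needed.

For the refutation (Theorem \ref{false}) we use a different argument from that of \cite{GV}, and no moment has to be evaluated. Both $Q_k(N)$ and $B_k(N)$ count closed walks in the complete bipartite graph, the second family is contained in the first, and we write down a walk in the difference.

The ingredients of this second argument have earlier sources. Closed walks on regular trees were counted by Kesten \cite{Kesten}, and Kavi and Newman \cite[Theorem 14]{KN} expressed their number through the Borel triangle; we include a short proof of that identity. An equivalent interpretation, by words built from doubled letters, was already guessed in \cite{LPZ}. Our walk of length twelve is the traversal of a theta graph that appears in the work of Friedman, Izsak and Silberman on abelian girth \cite{FIS}. Joyner, Smilansky and Weidenm\"uller \cite{JSW} used such traversals in their study of the moments of Hermitian unimodular matrices. We have not found these facts combined to decide Conjecture \ref{conj}.

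\section{The constant term method}

If $u$ is uniform on the unit circle, then $\mathbb{E}[u^n]=0$ for every integer $n\neq0$. By independence, the expectation of a Laurent polynomial in the entries of $U_N$ is therefore its constant term. Since $\overline{u}=u^{-1}$, it follows that $Q_k(N)$ is the constant term of
\begin{equation}\label{trace}
\mathrm{Tr}(U_NU_N^*)^k=\sum_{w}\ \prod_{t=1}^k\frac{U_N(i_t,j_t)}{U_N(i_{t+1},j_t)}.
\end{equation}
The sum is over all words $w=(i_1,j_1,\dots,i_k,j_k)$ with letters in $[N]:=\{1,\dots,N\}$, and $i_{k+1}:=i_1$. The \emph{pattern} of $w$ is the partition of $[2k]$ in which two positions share a block when they carry the same letter.

\section{The formula}

\begin{definition}
Color the edges of the cycle $1\to2\to\cdots\to2k\to1$ alternately red and blue, starting with red. A partition of $[2k]$ is \textbf{balanced} if, for all blocks $A$ and $B$, possibly equal, there are as many red edges from $A$ to $B$ as blue edges from $B$ to $A$. Let $\mathcal{F}(2k,r)$ be the number of balanced partitions with $r$ blocks.
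\end{definition}

These are the numbers $\mathcal{F}(2k,r)$ of \cite{GV}, where the quotient of the cycle by a balanced partition is called a double directed colored graph. We write $(N)_r:=N(N-1)\cdots(N-r+1)$, and $e_m$ for the elementary symmetric polynomial of degree $m$, with $e_0=1$.

\begin{theorem}[Garza Vargas]\label{main}
For all positive integers $k$ and $N$,
\begin{equation}\label{formula}
\mathbb{E}[\mathrm{tr}(\rho_N^k)]=N^{-2k-1}\sum_{r=1}^{k+1}\mathcal{F}(2k,r)(N)_r=N^{-2k-1}\sum_{j=1}^{k+1}a_jN^j,
\end{equation}
where
\begin{equation}\label{coeff}
a_j=\sum_{r=j}^{k+1}(-1)^{r-j}e_{r-j}(1,\dots,r-1)\,\mathcal{F}(2k,r).
\end{equation}
\end{theorem}

\begin{proof}
Write $w$ around the cycle. In its term of \eqref{trace}, the exponent of $U_N(a,b)$ is the number of red edges from the letter $a$ to the letter $b$, minus the number of blue edges from $b$ to $a$. Hence the constant term $Q_k(N)$ is the number of words with balanced pattern.

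A pattern with $r$ blocks belongs to exactly $(N)_r$ words. If it is balanced, the $2k$ edges of the quotient of the cycle form $k$ opposite pairs; this quotient is connected and has $r$ vertices, so $r\leq k+1$. This proves the first equality. The second follows by multiplying out $(N)_r$, in which $N^j$ has coefficient $(-1)^{r-j}e_{r-j}(1,\dots,r-1)$.
\end{proof}

\begin{remark}\normalfont
In the arXiv version of \cite{GV}, formula \eqref{coeff} is printed with $e_{r-j}(1,\dots,k)\mathcal{F}(2k,j)$ in the summand. These two indices are misprints: for $k=2$, where $\mathcal{F}(4,r)=1,5,2$, they would give $Q_2(1)=-8$. The statement above is the one that equation (6) and Lemma 3.2 of that paper yield.
\end{remark}

\subsection{The Borel triangle and contractible walks}

We turn to Conjecture \ref{conj}. Let $K_{N,N}$ be the complete bipartite graph on the rows $1,\dots,N$ and the columns $1',\dots,N'$. A word $w$ is the same thing as a closed walk $i_1,j_1',\dots,i_k,j_k',i_1$ starting at a row. The exponent of $U_N(a,b)$ in its term of \eqref{trace} is the net number of crossings of the edge $ab'$. Call a closed walk \emph{balanced} if it crosses every edge equally often in the two directions. Then $Q_k(N)$ is the number of balanced walks of length $2k$ starting at a row.

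A \emph{backtrack} is a segment $x,y,x$ of a walk, and erasing it means replacing it by $x$. A closed walk is \emph{contractible} if successive erasures reduce it to one vertex. Erasures do not change net crossing numbers, so every contractible walk is balanced.

A closed walk is contractible if and only if its lift to the universal cover of $K_{N,N}$, the $N$-regular tree, is closed. Indeed, a walk and its lift have the same backtracks, erasures do not move the ends of the lift, and a closed walk of positive length in a tree backtracks at any vertex farthest from its start. In particular, inserting or erasing a backtrack, or moving the starting point along the walk, does not affect contractibility.

\begin{lemma}[cf.\ \cite{KN}]\label{tree}
For all positive integers $k$ and $N$, there are $B_k(N)$ contractible walks of length $2k$ in $K_{N,N}$ starting at a row.
\end{lemma}

\begin{proof}
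The number in question is $N[z^k]T$, where $T(z)$ counts closed walks at the root of the $N$-regular tree by half their length. Let $R(z)$ be the same series for the rooted tree in which every vertex has $N-1$ children. Cutting a walk at its first return to the root gives
$$T=1+NzRT,\qquad R=1+(N-1)zR^2.$$
Put $v:=zRT$. The first equation reads $T=1+Nv$. The second, multiplied by $T/R$, then gives $T/R=1+v$. Hence $v(1+v)=zT^2=z(1+Nv)^2$.

The Lagrange inversion formula \cite[Theorem 5.4.2]{Stanley} states that if formal power series satisfy $v=z\phi(v)$ with $\phi(0)\neq0$, then $[z^k]v=\frac1k[x^{k-1}]\phi(x)^k$. Therefore
\begin{align*}
N[z^k]T&=\frac{N^2}{k}\,[x^{k-1}]\,\frac{(1+Nx)^{2k}}{(1+x)^k}\\
&=\sum_{m=0}^{k-1}\frac{(-1)^m}{k}\binom{2k}{k-1-m}\binom{k-1+m}{m}N^{k+1-m}=B_k(N).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{false}
We have $Q_k(N)\geq B_k(N)$ for all positive integers $k$ and $N$, with strict inequality when $k\geq6$ and $N\geq3$. In particular, Conjecture \ref{conj} is false.
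\end{theorem}

\begin{proof}
By Lemma \ref{tree}, $Q_k(N)-B_k(N)$ counts the balanced, non-contractible walks of length $2k$ starting at a row. For $N\geq3$, run periodically through two rows and three columns:
\begin{equation}\label{walk}
1,\ 1',\ 2,\ 2',\ 1,\ 3',\ 2,\ 1',\ 1,\ 2',\ 2,\ 3',\ 1.
\end{equation}
This walk of length twelve crosses each of its six edges once in each direction, so it is balanced. It has no backtrack, so it is not contractible. For $k>6$, append $k-6$ backtracks.
\end{proof}

\section{Final remarks}

The proofs of the formula and of the refutation are now complete. A little more work explains the agreement for $k\leq5$ that was observed in \cite{GV}, and recovers the sixth moment by hand. The bound $k\geq6$ below is a case of the fact that abelian girth is at least three times girth \cite[Theorem 2.7]{FIS}, and our argument begins as theirs does.

\begin{proposition}\label{sharp}
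If $k\leq5$ or $N\leq2$, then $Q_k(N)=B_k(N)$. Moreover, for every $N$,
$$Q_6(N)=B_6(N)+2\,(N)_2\,(N)_3.$$
\end{proposition}

\begin{proof}
Take a balanced, non-contractible walk of length $2k$. Read it cyclically and erase backtracks until none is left. What remains is balanced and has positive length. The edges it uses form a connected graph $H$ with at most $k$ edges and with all degrees at least $2$. This graph is not a cycle, because a walk without backtracks on a cycle moves in only one direction. So $H$ has a vertex $x$ of degree at least $3$, and $N\geq3$. Choose three neighbors of $x$. They are pairwise non-adjacent and each meets at least two edges, so $H$ has at least six edges and $k\geq6$.

Suppose that $k=6$. Then nothing was erased, $H$ has exactly these six edges, and each is crossed once in each direction. The three edges that avoid $x$ end at a common vertex $y$, since no degree is $1$. Thus $H=K_{2,3}$, and the walk, read from a visit to $x$, is
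$$x,\,c_1,\,y,\,c_2,\,x,\,c_3,\,y,\,c_4,\,x,\,c_5,\,y,\,c_6,\,x.$$
Take indices modulo $6$. The vertices $c_{s-1},c_{s+1},c_{s+3}$ are entered from the same vertex, so they are distinct and exhaust their side of $H$. As $c_s$ differs from the first two, $c_s=c_{s+3}$. The walk therefore runs periodically through two distinct vertices on one side of $K_{N,N}$ and three on the other.

Conversely, every such walk is balanced and non-contractible, just as \eqref{walk} is. To specify one that starts at a row, choose the side with two vertices and list the vertices of each side in order of appearance. This gives $2(N)_2(N)_3$ walks.
\end{proof}

The entries $f_{5,0},\dots,f_{5,5}$ are $132,495,770,616,252,42$, and so
$$Q_6(N)=132N^7-495N^6+772N^5-624N^4+262N^3-46N^2.$$
By \eqref{formula},
$$\mathcal{F}(12,3)=\frac{Q_6(3)-3Q_6(2)+3Q_6(1)}{6}=\frac{71541-3\cdot1848+3}{6}=11000,$$
whereas $B_6$ in place of $Q_6$ gives $11000-72/6=10988$. This polynomial and these two numbers are the ones obtained by computer in \cite{GV}.

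Garza Vargas also suggested that the values predicted for $\mathcal{F}(2k,r)$ by Conjecture \ref{conj} count a subfamily of the balanced partitions \cite[Section 4]{GV}. This is correct. Erasing backtracks only tests equalities between letters, so contractibility depends only on the pattern of a word. If $\mathcal{C}(2k,r)$ is the number of contractible patterns with $r$ blocks, then Lemma \ref{tree} gives $B_k(N)=\sum_r\mathcal{C}(2k,r)(N)_r$ for every $N$. The predicted values are therefore the numbers $\mathcal{C}(2k,r)$.

\begin{corollary}
For all positive integers $k$ and $r$ we have $\mathcal{C}(2k,r)\leq\mathcal{F}(2k,r)$. The inequality is strict if and only if $k\geq6$ and $3\leq r\leq k-1$.
\end{corollary}

\begin{proof}
Contractible patterns are balanced. A balanced, non-contractible pattern with $r$ blocks comes from a word with letters in $[r]$, so $k\geq6$ and $r\geq3$ by Proposition \ref{sharp}. The graph $G$ traced by this word is connected, has at most $k$ edges, and contains the graph $H$ from the proof of that proposition. By its degrees, $H$ has more edges than vertices. Since $G$ is connected, the same holds for $G$, and so $r\leq|V(G)|\leq k-1$.

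Conversely, relabel the rows in \eqref{walk} so that two, one or none of their letters are also column letters. This gives examples with $k=6$ and $r=3,4,5$. Appending a backtrack through a column with an old or a new letter raises $k$ by $1$ and $r$ by $0$ or $1$, which reaches all the remaining pairs.
\end{proof}

\end{document}
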